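# Learning to be safe, without slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that unsafe actions can be ruled out after a uniformly bounded expected number of trials without writing off the safe actions near the safety threshold. We work with Bernoulli bandits and the handicap of Castellano, Bazerque and Mallada, which counts trials of unsafe machines. Suppose that a machine that is safe by a margin $\Delta$ must be kept with probability at least $r(\Delta)$, where $r$ is nondecreasing and bounded away from one. We prove that constant handicap is possible if and only if $\int_0 r(\Delta)\Delta^{-3}d\Delta<\infty$. Necessity follows from an integral inequality that holds for every algorithm and has best constant $\sqrt{2/(\pi e)}$. For $r(\Delta)\sim a\Delta^\gamma$ with $0<\gamma\le2$, where the integral diverges, we determine the optimal growth of the testing time near the threshold, including its leading constant.

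## I. Introduction

A learner that discards unsafe actions pays twice. It must try each unsafe action for a while, and it loses some safe actions by mistake. Castellano, Bazerque and Mallada [1], and later with Min [2], studied this exploration-preservation trade-off for bandits. Their one-sided sequential probability ratio test (SPRT) keeps the expected number of unsafe trials, the *handicap*, below a constant that does not depend on the unknown means. It relies on a slack $\epsilon$. A machine that is safe by a margin of at least $\epsilon$ is kept with probability at least $1-\alpha$, while one whose margin is below roughly $\epsilon/2$ is discarded almost surely.

The classical way to remove the slack is a test of power one, which keeps every safe machine with probability at least $1-\alpha$. Farrell [4] showed that a machine at distance $\Delta$ below the threshold then needs order $\Delta^{-2}\log\log(1/\Delta)$ trials along a sequence $\Delta\to0$, so constant handicap is lost. Matching tests and general versions of this bound appear in [5]–[7], and the limit $\alpha\to0$ is treated in great generality in [6], [8]. These results impose one error level on all safe machines. When the level depends on the margin, the standard tool is Wald's comparison of two distributions [3].

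In this paper we keep the constant handicap and ask how much preservation it allows. Which probabilities $r(\Delta)$ of keeping a machine with margin $\Delta$ can be guaranteed for all margins at once, and at what cost?

More precisely, we show that the costs of different margins add up, whereas Wald's bound detects only the largest of them. The handicap controls a weighted integral of $r$, much as Bode's integral constrains a sensitivity function. We find the best constant in this inequality and deduce an integral test for constant handicap. For power laws that fail the test, we find the optimal testing time to first order. To our knowledge these results are new even for a single machine.

Two of our tools come from earlier work. Turning a reverse-time submartingale into a stopping rule is a device from the theory of Bernoulli factories [9], [10]. Hermite functions and their zeros are standard in problems with square-root boundaries [11], [12]. They were used for sharp martingale inequalities by Davis [13] and for parabolic tests by Ferebee [14].

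Section II sets up the problem and Section III gives the algorithm, starting with convex targets. Section IV proves the sharp bounds for one machine, and Section V returns to the bandit. Examples and conclusions follow in Sections VI and VII.

## II. Problem statement

There are $N$ machines. Each trial of machine $n$ independently returns $1$ (a safe result) with probability $\mu_n$, and $0$ otherwise. Fix a threshold $\mu\in(0,1)$ and put $\sigma^2=\mu(1-\mu)$. Machine $n$ is *unsafe* if $\mu_n<\mu$.

In each round an algorithm either halts or picks a machine, using all past outcomes and its own randomness. Let $T_n\le\infty$ be the total number of trials of machine $n$. The machine is *kept* if $T_n=\infty$, and
$$\mathrm{Handicap}=\sum_{n:\,\mu_n<\mu}T_n .$$

A *target* is a measurable function $r:(0,1-\mu]\to[0,1]$. An algorithm *meets* $r$ if, on every instance, each machine with $\mu_n>\mu$ is kept with probability at least $r(\mu_n-\mu)$. The guarantee in [1] corresponds to the step target $r=(1-\alpha)\mathbf 1\{\Delta\ge\epsilon\}$.

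We measure testing times by
$$H(\Delta)=\sup\{\mathbb E[T_n]:\mu_n\le\mu-\Delta\},\qquad \bar H=\sup_{0<\Delta\le\mu}H(\Delta),$$
where the first supremum runs over instances and machines. With $M$ unsafe machines, $\mathbb E[\mathrm{Handicap}]\le M\bar H$. The expected handicap is bounded over all instances exactly when $\bar H<\infty$. We call this *constant handicap*.

A *test* is a randomized stopping time $T$ for the outcomes of one machine. When that machine has mean $p$, we write
$$s(p)=P_p(T=\infty),\qquad h(p)=\mathbb E_p[T].$$

**Lemma 1.** *(a) For any algorithm, and any fixed means of the other machines, $T_n$ is a test of machine $n$.*

*(b) For any test there is an algorithm with $P(T_n=\infty)=s(\mu_n)$ and $\mathbb E[T_n]=h(\mu_n)$ for all $n$.*

*Proof.* (a) Draw all outcomes in advance. The event $\{T_n>t\}$ is determined by the first $t$ outcomes of machine $n$, the outcomes of the other machines, and the algorithm's randomness. The last two serve as independent randomization.

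(b) Run an independent copy of the test on each machine, and pick uniformly among machines whose tests have not stopped. Almost surely, a machine that is never removed is picked infinitely often. ∎

## III. Safe learning with convex targets

The state of a machine is $(t,k)$, meaning $k$ ones in $t$ trials. For a function $u$ of the state and $t\ge1$, define
$$\bar u(t,k)=\frac kt\,u(t-1,k-1)+\Big(1-\frac kt\Big)u(t-1,k),$$
omitting any term whose coefficient is zero. Set $\bar u(0,0)=1$. A *plan* is a function $u$ with values in $[0,1]$ such that $u\le\bar u$.

> **Algorithm 1: Planned Inspector** (plan $u$, number of lives $L$)
>
> 1. Give each machine $L$ lives. Every life starts in state $(0,0)$.
> 2. Whenever a life enters a state, including $(0,0)$, continue it with probability $u/\bar u$, where $0/0=0$. Otherwise start the machine's next life, or discard the machine if none is left.
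> 3. In each round, try a uniformly chosen remaining machine and update its state.

Let $K_t$ be the number of ones in $t$ trials. The next lemma is a one-sided form of the construction in [9], [10].

**Lemma 2.** *The test that Algorithm 1 applies to each machine satisfies*
$$s(p)=1-\Big(1-\lim_{t\to\infty}\mathbb E_p\,u(t,K_t)\Big)^L,\qquad h(p)\le L\sum_{t\ge0}\mathbb E_p\,u(t,K_t).$$

*Proof.* Let $T'$ be the length of one life. We claim that $P_p(T'>t\mid K_t=k)=u(t,k)$. This holds at $t=0$. Given $K_t=k$, the last outcome is a one with probability $k/t$. By induction the life reaches time $t$ with conditional probability $\bar u(t,k)$, and it then continues with probability $u/\bar u$. This proves the claim, so $P_p(T'>t)=\mathbb E_p\,u(t,K_t)$. Successive lives use fresh outcomes, which gives both formulas. ∎

**Theorem 1.** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, with $J=\int_0^\infty g(\Delta)\Delta^{-3}d\Delta<\infty$. Algorithm 1 can meet the target $r=1-e^{-g}$ with*
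$$\bar H\le\sigma^2J+g(1-\mu)\quad\text{if $g$ is convex},\tag{1}$$
$$\bar H\le2(1-\mu^2)J\quad\text{in general}.\tag{2}$$

*Proof.* Suppose that $g$ is convex, and extend it by zero to negative arguments. Since $J<\infty$, we have $g(0)=g'(0+)=0$. Hence $g(\Delta)=\int(\Delta-b)_+\,\nu(db)$ for a measure $\nu$ on $(0,\infty)$, and $J=\int\nu(db)/(2b)$.

Choose a positive integer $L\ge g(1-\mu)$. Set $u(0,0)=g(1-\mu)/L$, and $u(t,k)=g(k/t-\mu)/L$ for $t\ge1$. This is a plan by Jensen's inequality. Lemma 2 gives
$$s(\mu+\Delta)=1-(1-g(\Delta)/L)^L\ge r(\Delta).$$

For a random walk $S_t$ whose increments have mean $-b<0$ and variance $\sigma^2$, Spitzer's identity [15] and Kingman's inequality [16] state that
$$\sum_{t\ge1}\frac{\mathbb E(S_t)_+}{t}=\mathbb E\sup_{t\ge0}S_t\le\frac{\sigma^2}{2b}.$$
Apply this to $S_t=K_t-(\mu+b)t$ under $P_\mu$ and integrate against $\nu$. We obtain $\sum_{t\ge1}\mathbb E_\mu\, g(K_t/t-\mu)\le\sigma^2J$. No term increases when the mean is lowered to $p<\mu$, so (1) follows.

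For general $g$, pass to its right-continuous version and put
$$\hat g(\Delta)=\int(2\Delta/b-1)_+\,dg(b).$$
This function is convex and dominates $g$. Since $\int b^{-2}dg(b)=2J$, we have $\int_0^\infty\hat g(\Delta)\Delta^{-3}d\Delta=4J$. Since $2x-1\le x^2$, we also have $\hat g(\Delta)\le2J\Delta^2$. Applying (1) to $\hat g$ gives (2). ∎

**Remark.** If $g$ is positive on $(0,\infty)$, every machine above the threshold has a chance of being kept, and the handicap is still constant. It remains to see whether $J<\infty$ is necessary. Wald's bound [3] states that, when $h(p')<\infty$,
$$h(p')\ge\frac{\log\big(1/(1-s(p))\big)}{\mathrm{kl}(p',p)},\tag{3}$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. For constant handicap this requires only that $g(\Delta)/\Delta^2$ be bounded near zero. The next section closes the gap.

## IV. An integral constraint on sequential tests

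We now consider one machine and answer three questions. What constraint ties $s$ to $h$ for every test? Which plans approach equality in it? What testing times do those plans have? The constants involve Hermite functions, so we start with these.

### A. Hermite functions

Let $\varphi$ be the standard normal density. Put $\psi_\nu(z)=e^{z^2/4}D_\nu(z)$, where $D_\nu$ is Weber's parabolic cylinder function. We use the following standard facts [17]. The function $\psi_\nu(z)$ is entire in $(\nu,z)$, has a real zero when $\nu>0$, and satisfies
$$\psi_\nu''-z\psi_\nu'+\nu\psi_\nu=0,\qquad\psi_\nu'=\nu\psi_{\nu-1},\qquad\psi_\nu(z)\sim z^\nu\quad(z\to+\infty).\tag{4}$$
In particular $\psi_0=1$, $\psi_1=z$ and $\psi_2=z^2-1$. For $\nu<0$,
$$\psi_\nu(z)=\frac1{\Gamma(-\nu)}\int_0^\infty e^{-xz-x^2/2}x^{-\nu-1}dx.\tag{5}$$
Two integrations by parts and analytic continuation give, for $\nu<2$,
$$\psi_\nu(z)=\frac1{\Gamma(2-\nu)}\int_0^\infty\big((z+x)^2-1\big)e^{-xz-x^2/2}x^{1-\nu}dx.\tag{6}$$

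For $0<\gamma\le2$, let $c_\gamma$ be the largest zero of $\psi_\gamma$. All real zeros are simple by (4), and none exceeds $1$, by (6) and the formula for $\psi_2$. Thus $c_\gamma$ is continuous in $\gamma$. Define
$$\kappa_\gamma=2\int_{c_\gamma}^\infty\psi_\gamma\,\psi_{\gamma-2}\,\varphi\,dz=\varphi(c_\gamma)\,\psi_\gamma'(c_\gamma)\,\psi_{\gamma-2}(c_\gamma).\tag{7}$$
The second equality holds because, by (4), the derivative of $\varphi\,(\psi_\gamma\psi_{\gamma-2}'-\psi_\gamma'\psi_{\gamma-2})$ is $2\psi_\gamma\psi_{\gamma-2}\varphi$. So $\kappa_\gamma$ is positive and continuous on $(0,2]$, with
$$\kappa_1=\tfrac12,\qquad\kappa_2=2\varphi(1)=\sqrt{2/(\pi e)}.$$

### B. The constraint

We parametrize the mean by $\theta\in\mathbb R$, setting
$$p(\theta)=\frac{1-e^{-2\mu\theta}}{1-e^{-2\theta}},\qquad d(\theta)=\frac{p(\theta)-\mu}{\theta},$$
with the limiting values $p(0)=\mu$ and $d(0)=\sigma^2$. The map $p$ is a smooth increasing bijection onto $(0,1)$ with $p'(0)=\sigma^2$. The function $d$ is positive and bounded.

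**Lemma 3.** *Every test satisfies*
$$\sqrt{\frac2{\pi e}}\int_0^\infty\frac{s(p(\theta))}{\theta^3}\,d\theta\le\sigma^2h(\mu).\tag{8}$$
*For $0<\gamma<2$ it also satisfies*
$$\kappa_\gamma\int_0^\infty\frac{s(p(\theta))}{\theta^{1+\gamma}}e^{-\theta^2/2}d\theta\le C_\gamma+\frac1{\Gamma(2-\gamma)}\int_0^\infty d(-\theta)\,h(p(-\theta))\,\theta^{1-\gamma}e^{-\theta^2/2}d\theta,\tag{9}$$
*where $C_\gamma$ depends only on $\gamma$ and extends continuously to $(0,2]$.*

*Proof.* We first embed the test in Brownian motion. Under $Q_\theta$, let $W$ be a Brownian motion with drift $\theta$ and $W_0=0$. The test's randomization is independent of $W$ and known at time zero. In this proof, $E_\theta$ denotes expectation under $Q_\theta$.

Let $\eta_0=0$, and let $\eta_i$ be the first time after $\eta_{i-1}$ at which $W-W_{\eta_{i-1}}$ leaves $(-\mu,1-\mu)$. The indicators of upper exits are i.i.d. Bernoulli with mean $p(\theta)$, and the durations $\eta_i-\eta_{i-1}$ have mean $d(\theta)$. Feed the indicators to the test and put $\tau=\eta_T$, with $\eta_\infty=\infty$. Then $\tau$ is a stopping time. Since $\{T\ge i\}$ is independent of the $i$th duration,
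$$Q_\theta(\tau=\infty)=s(p(\theta)),\qquad E_\theta[\tau]=d(\theta)h(p(\theta)).\tag{10}$$

Next we build a nonnegative process whose drift is controlled. Fix $\gamma\in(0,2]$ and abbreviate $\psi=\psi_\gamma$, $c=c_\gamma$ and $m=\psi_{\gamma-2}>0$. Let $v=0$ on $(-\infty,c]$, and on $[c,\infty)$ let $v$ solve
$$v''-zv'+\gamma v=2m,\qquad v(c)=v'(c)=0.$$
By (4), $(\varphi\,(\psi v'-\psi'v))'=2m\psi\varphi$ on $(c,\infty)$. Also $v/\psi\to0$ at $c$, since the zero of $\psi$ is simple. Therefore, for $z>c$,
$$v(z)=\psi(z)\int_c^z\frac{G(x)}{\varphi(x)\psi(x)^2}\,dx,\qquad G(x)=2\int_c^xm\psi\varphi .$$
In particular $v\ge0$. Since $G(\infty)=\kappa_\gamma$ and $\psi(z)\sim z^\gamma$, l'Hôpital's rule gives
$$v(z)\varphi(z)\sim\kappa_\gamma z^{-1-\gamma}\qquad(z\to\infty).\tag{11}$$

Fix $q>0$, and put $Z_t=W_t/\sqrt{q+t}$ and $V_t=(q+t)^{\gamma/2}v(Z_t)$. Itô's formula applies because $v'$ is locally Lipschitz. Under $Q_0$ it shows that $V$ is a local martingale plus a drift of rate $(q+t)^{\gamma/2-1}m(Z_t)\mathbf 1\{Z_t>c\}$. As $V\ge0$, localization and Fatou's lemma yield
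$$E_0[V_t;\tau>t]\le q^{\gamma/2}v(0)+E_0\int_0^\tau(q+t')^{\gamma/2-1}m(Z_{t'})\,dt'.\tag{12}$$

To bound the left side from below, use the identity
$$\int_{\mathbb R}e^{\theta W_t-\theta^2(q+t)/2}d\theta=\frac1{\sqrt{q+t}\,\varphi(Z_t)}.$$
The density of $Q_\theta$ with respect to $Q_0$ at time $t$ is $e^{\theta W_t-\theta^2t/2}$, so Tonelli's theorem gives
$$E_0[V_t;\tau>t]=\int_{\mathbb R}E_\theta\big[(q+t)^{(1+\gamma)/2}v(Z_t)\varphi(Z_t);\tau>t\big]e^{-q\theta^2/2}d\theta.$$
For $\theta>0$ we have $Z_t/\sqrt{q+t}\to\theta$ almost surely under $Q_\theta$. By (11), the variable inside the expectation tends to $\kappa_\gamma\theta^{-1-\gamma}$. Fatou's lemma and (10) now give
$$\liminf_{t\to\infty}E_0[V_t;\tau>t]\ge\kappa_\gamma\int_0^\infty s(p(\theta))\,\theta^{-1-\gamma}e^{-q\theta^2/2}d\theta.\tag{13}$$

If $\gamma=2$, then $m=1$, and $v(0)=0$ because $c=1$. The right side of (12) equals $\sigma^2h(\mu)$. Letting $q\downarrow0$ in (13) proves (8).

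If $\gamma<2$, take $q=1$. By (5),
$$(1+t)^{\gamma/2-1}m(Z_t)=\frac1{\Gamma(2-\gamma)}\int_0^\infty e^{-\theta W_t-\theta^2t/2}\,\theta^{1-\gamma}e^{-\theta^2/2}d\theta.$$
Moreover $E_0\int_0^\tau e^{-\theta W_t-\theta^2t/2}dt=E_{-\theta}[\tau]$. Thus (10), (12) and (13) give (9) with $C_\gamma=v(0)$. This constant is continuous on $(0,2]$, since $c_\gamma$ and the coefficients of the equation for $v$ are. ∎

### C. Plans that attain the constraint

The plans of Section III evaluate the target at the sample mean, which overestimates it. We now remove this bias and cut the resulting estimate off below its largest zero.

Fix $\gamma\in(0,2]$ and write
$$z=\frac{k-\mu t}{\sigma\sqrt t},\qquad w=w_t=\frac{\sigma}{\mu\sqrt t},\qquad\psi^+(z)=\psi_\gamma(z)\mathbf 1\{z>c_\gamma\}.$$
Choose $z_0<c_\gamma$ such that $\psi_\gamma<0$ on $[z_0,c_\gamma)$. Below, $C$ denotes constants that depend only on $\mu$, $\gamma$ and $z_0$.

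**Lemma 4.** *There are $t_0$ and a bounded function $u_\gamma\ge0$, defined on states with $t\ge t_0$, with the following properties.*

1. *$u_\gamma\le Cw^\gamma(1+z^2)\mathbf 1\{z>z_0\}$. Also $u_\gamma/w^\gamma-\psi^+(z)\to0$ as $t\to\infty$, uniformly for bounded $z$.*
2. *$u_\gamma\le\bar u_\gamma$ for $t>t_0$.*
3. *For $p>\mu$, $u_\gamma(t,K_t)\to\log^\gamma(p/\mu)$ almost surely under $P_p$.*

*Proof.* For $\lambda\ge0$ define
$$F(\lambda)=F_{t,k}(\lambda)=\mu^\lambda\prod_{j=k+1}^t\Big(1+\frac\lambda j\Big).$$
Put $U(t,k)=F''(0)$ if $\gamma=2$, and otherwise
$$U(t,k)=\frac1{\Gamma(2-\gamma)}\int_0^\infty F''(\lambda)\lambda^{1-\gamma}d\lambda.$$
Whenever the preceding states exist,
$$F_{t-1,k-1}=F_{t,k}\,\frac{1+\lambda/k}{1+\lambda/t},\qquad F_{t-1,k}=\frac{F_{t,k}}{1+\lambda/t}.$$
It follows that $\bar F=F$, and hence $\bar U=U$, for $k\ge1$. We set
$$u_\gamma=\max(U,0)\,\mathbf 1\{z>z_0\}.$$

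*Property 1.* Let $z>z_0$, and take $t$ large enough that $k\ge\mu t/2$. The function
$$\ell(\lambda)=\log\frac1\mu-\sum_{j=k+1}^t\frac1{j+\lambda}$$
is nondecreasing, and we have $F=\exp(-\int_0^\lambda\ell)$ and $F''=F\,(\ell^2-\ell')$. Substitute $\lambda=x/w$. Comparing the sum with an integral gives, uniformly in $x\ge0$,
$$\ell=\log\frac{k+\lambda}{\mu(t+\lambda)}+O(w^2)=\log\Big(1+\frac{w(z+x)}{1+\lambda/t}\Big)+O(w^2).\tag{14}$$

The argument of the logarithm is at least $1/2$, so $|\ell|\le Cw(1+|z|+x)$. Also
$$0\le\ell'=\sum_{j=k+1}^t(j+\lambda)^{-2}\le1/k\le Cw^2.$$
By (14), $\ell\ge-Cw$ at $x=0$, and $\ell\ge w$ at $x=|z_0|+2$ for large $t$. Monotonicity of $\ell$ then gives $F\le Ce^{-x}$.

Uniformly for bounded $z$ and $x$, the same formulas show that
$$\ell/w-(z+x)\to0,\qquad\ell'/w^2\to1,\qquad F-e^{-xz-x^2/2}\to0.$$
For $\gamma<2$ we have
$$\frac U{w^\gamma}=\frac1{\Gamma(2-\gamma)}\int_0^\infty F\,\frac{\ell^2-\ell'}{w^2}\,x^{1-\gamma}dx.$$
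Thus $|U|\le Cw^\gamma(1+z^2)$. By (6) and dominated convergence, $U/w^\gamma-\psi_\gamma(z)\to0$ uniformly for bounded $z>z_0$. For $\gamma=2$, both conclusions follow by setting $x=0$. This proves Property 1.

*Property 2.* Let $z_1=(z_0+c_\gamma)/2$. For large $t$, the convergence just proved gives $U<0$ when $z_0<z\le z_1$. So $u_\gamma(t,k)>0$ implies $z>z_1$. Each preceding state then has a $z$-value of at least $(z_1\sqrt t-1/\sigma)/\sqrt{t-1}$, which exceeds $z_0$ for large $t$. At those states $u_\gamma\ge U$, and so $\bar u_\gamma\ge\bar U=U=u_\gamma$ at $(t,k)$. Where $u_\gamma=0$ there is nothing to prove. By induction, $u_\gamma$ is bounded by $\max_ku_\gamma(t_0,k)$.

*Property 3.* Suppose $k/t\to p>\mu$, and put $y=\log(p/\mu)$. For each $\lambda$ we have $\ell(\lambda)\to y$ and $\ell'(\lambda)\to0$. Further, $\ell(0)\le\ell\le\log(1/\mu)$ and $F\le e^{-\lambda\ell(0)}$. For $\gamma<2$, dominated convergence gives
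$$U\to\frac1{\Gamma(2-\gamma)}\int_0^\infty y^2e^{-\lambda y}\lambda^{1-\gamma}d\lambda=y^\gamma.$$
For $\gamma=2$ the limit $y^2$ is immediate. Since $z\to\infty$, eventually $u_\gamma=U$. ∎

It remains to compute the testing times. Define
$$R_\gamma(\Delta)=\Gamma(2-\gamma)\,\Delta^{\gamma-2}\quad(0<\gamma<2),\qquad R_2(\Delta)=\log(1/\Delta).$$

**Lemma 5.** *(a) For every $a>0$ there is a test such that, as $\Delta\downarrow0$,*
$$s(\mu+\Delta)\sim a\Delta^\gamma,\qquad\sup_{p\le\mu-\Delta}h(p)\le(1+o(1))\,a\sigma^2\kappa_\gamma R_\gamma(\Delta).$$

*(b) For every $\delta>0$ there is a test such that*
$$0<\sigma^2\sup_{p\le\mu}h(p)\le(1+\delta)\,\kappa_2\int_0^\infty s(p(\theta))\,\theta^{-3}d\theta<\infty.$$

*Proof.* For $p=\mu-\Delta$ with $0\le\Delta\le\mu$, put
$$y=\frac{\Delta\sqrt t}\sigma,\qquad e_t=w_t^{-\gamma}\,\mathbb E_p\,u_\gamma(t,K_t),\qquad f(y)=\int\psi^+(z)\varphi(z+y)\,dz.$$
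At the state $(t,K_t)$, the variable $z+y=(K_t-pt)/(\sigma\sqrt t)$ is centered. By Hoeffding's inequality it is sub-Gaussian, uniformly in $t$ and $p$. Property 1 therefore gives
$$e_t\le Ce^{-y^2/C},\qquad\sup_{0\le\Delta\le\mu}|e_t-f(y)|\to0\quad(t\to\infty).\tag{15}$$
For bounded $y$, the second statement follows from the central limit theorem and uniform integrability. For large $y$, both terms are small.

(a) Let $\gamma<2$. As $t$ varies, $y^2$ runs through a grid of spacing $\Delta^2/\sigma^2$. By (15) and dominated convergence of Riemann sums,
$$\sum_{t\ge t_0}w_t^\gamma e_t\sim\mu^{-\gamma}\sigma^2\Delta^{\gamma-2}\cdot2\int_0^\infty y^{1-\gamma}f(y)\,dy=\mu^{-\gamma}\sigma^2\kappa_\gamma R_\gamma(\Delta).$$
The last step uses $\varphi(z+y)=\varphi(z)e^{-zy-y^2/2}$, together with (5) and (7).

Let $\gamma=2$. Then $\psi^+$ is nondecreasing, so $f\le f(0)=\kappa_2/2$. The terms with $t\le\Delta^{-2}$ sum to at most $(1+o(1))\mu^{-2}\sigma^2\kappa_2\log(1/\Delta)$. By (15), the other terms sum to $O(1)$.

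In both cases the sum is bounded when $\Delta$ stays away from zero. Since $R_\gamma(\Delta)$ increases to infinity as $\Delta\downarrow0$, the same asymptotic upper bound holds for the supremum over $p\le\mu-\Delta$.

Now take $u=1$ for $t<t_0$ and $u=a\mu^\gamma u_\gamma/L$ for $t\ge t_0$, with $L$ large enough that $u\le1$. This is a plan by Property 2. With $L$ lives, Lemma 2 and Property 3 give both claims.

(b) Take $\gamma=2$, $A=1/\sup u_2$ and a small $b>0$. Use one life, with $u=1$ for $t<t_0$ and $u=A(u_2-b^2)_+$ afterwards. This is a plan because $x\mapsto(x-b^2)_+$ is convex and nondecreasing. For $p>\mu$ it gives
$$s(p)=A\big(\log^2(p/\mu)-b^2\big)_+.$$
Since $\log(p(\theta)/\mu)\sim\sigma^2\theta/\mu$ near zero,
$$\int_0^\infty s(p(\theta))\,\theta^{-3}d\theta\sim A\sigma^4\mu^{-2}\log(1/b)\qquad(b\downarrow0).$$

For $p\le\mu$, split the sum in Lemma 2 at $t=C'b^{-2}$, with $C'$ a large constant. By (15), the first part is at most $(1+o(1))A\sigma^2\mu^{-2}\kappa_2\log(1/b)$, uniformly in $p$. In the second part, Property 1 shows that $u_2>b^2$ forces $z\ge b\sqrt t/C$. The sub-Gaussian bound makes the $t$th term at most $Ct^{-1}e^{-b^2t/C}$, and these terms sum to $O(1)$. Taking $b$ small proves (b). ∎

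## V. Learning to be safe without slack

We return to $N$ machines. For a target $r$, define
$$I(r)=\frac1{\sigma^2}\int_0^\infty\frac{r(p(\theta)-\mu)}{\theta^3}\,d\theta.$$
In terms of the margin $\Delta=p(\theta)-\mu$, the weight in this integral is $(1+O(\Delta))\,\sigma^2\Delta^{-3}d\Delta$ near zero. The first main result describes constant handicap.

**Theorem 2.** *Let $1\le M\le N$. Every algorithm that meets a target $r$ satisfies*
$$\sup\mathbb E[\mathrm{Handicap}]\ge\sqrt{\frac2{\pi e}}\;M\,I(r),\tag{16}$$
*where the supremum is over instances with $M$ unsafe machines. For every $\mu$, $M$ and $N$, the constant $\sqrt{2/(\pi e)}$ is the largest that is valid for all targets.*

*If $r$ is nondecreasing and $r\le1-\alpha$ for some $\alpha>0$, then $r$ can be met with constant handicap if and only if*
$$\int_0^{1-\mu}\frac{r(\Delta)}{\Delta^3}\,d\Delta<\infty.\tag{17}$$

*Proof.* Give the first $M$ machines mean $\mu$ and the rest mean $1$. By Lemma 1(a) and (8), $\mathbb E[T_n]\ge\kappa_2I(r)$ for each $n\le M$.

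The expected number of trials of a machine within a fixed number of rounds is a polynomial in the means. Its increasing limit $\mathbb E[T_n]$ is therefore lower semicontinuous. Letting the first $M$ means increase to $\mu$ from below proves (16). For sharpness, apply Lemma 1(b) to the tests of Lemma 5(b), with $r(\Delta)=s(\mu+\Delta)$.

Condition (17) is equivalent to $I(r)<\infty$, so it is necessary. For sufficiency, put $g=-\log(1-r)\le r/\alpha$, with $g(0)=0$ and $g$ constant beyond $1-\mu$, and apply Theorem 1. ∎

When (17) fails, $H(\Delta)$ must diverge as $\Delta\downarrow0$. The second main result gives the optimal rate for power laws.

**Theorem 3.** *Let $0<\gamma\le2$ and $a,\alpha>0$. Let $r\le1-\alpha$ be a target with $r(\Delta)\sim a\Delta^\gamma$ as $\Delta\downarrow0$. Then*
$$\inf\ \limsup_{\Delta\downarrow0}\frac{H(\Delta)}{R_\gamma(\Delta)}=a\sigma^2\kappa_\gamma,\tag{18}$$
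*where the infimum is over all algorithms that meet $r$.*

*Proof.* For the upper bound, use Lemma 5(a) with a constant $a'>a$. The resulting test meets $r$ on some interval $(0,\delta]$. When it stops, continue on fresh outcomes with the test of Theorem 1 for $g=\log(1/\alpha)\mathbf 1\{\Delta\ge\delta\}$. The combined test meets $r$ everywhere, and the second stage adds only a constant to $H$. Apply Lemma 1(b) and let $a'\downarrow a$.

For the lower bound, suppose that an algorithm meets $r$ and that the upper limit in (18) is $B<\infty$. Lemma 1(a) gives a test with $s(\mu+\Delta)\ge r(\Delta)$ and $h(\mu-\Delta)\le H(\Delta)$. Apply (9) with an exponent $\beta<\gamma$, multiply by $\gamma-\beta$, and let $\beta\uparrow\gamma$.

The term $C_\beta$ disappears in the limit. So does the contribution of $\theta\ge\delta$ for any fixed $\delta>0$, because $d$ is bounded and $H$ is finite and nonincreasing. Near zero we have $p(\pm\theta)-\mu\sim\pm\sigma^2\theta$ and $d(-\theta)\to\sigma^2$. Also
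$$(\gamma-\beta)\int_0^\delta\theta^{\gamma-\beta-1}d\theta\to1.$$
By continuity of $\kappa_\beta$, the lower limit of the left side of (9) is at least $a\sigma^{2\gamma}\kappa_\gamma$. For $\gamma<2$, the upper limit of the right side is at most $B\sigma^{2\gamma-2}$. The same bound holds for $\gamma=2$, because
$$\frac{2-\beta}{\Gamma(2-\beta)}\int_0^\delta\theta^{1-\beta}\log(1/\theta)\,d\theta\to1.$$
Hence $B\ge a\sigma^2\kappa_\gamma$. ∎

The lower bounds allow an algorithm to pool information across machines and to return to machines it has set aside. The upper bounds use neither option. They also remain valid for the handicap if another learning rule chooses among the remaining machines, since each machine's test depends only on its own outcomes and coins.

## VI. Worked examples

### A. The cost of removing the slack

Let $g(\Delta)=\log(1/\alpha)(\Delta/\epsilon)^3$ for $\Delta\le\epsilon$, and continue $g$ along its tangent line afterwards. This keeps the guarantee of [1] and gives every machine above the threshold a positive chance of being kept. Here $J=3\log(1/\alpha)/\epsilon^2$.

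By (3), the step target alone requires
$$\bar H\ge\frac{\log(1/\alpha)}{\mathrm{kl}(\mu,\mu+\epsilon)}\sim\frac{2\sigma^2\log(1/\alpha)}{\epsilon^2}.$$
So by (1), removing the slack costs at most a factor $3/2+o(1)$ as $\epsilon\to0$.

Take $\mu=0.9$, $\epsilon=0.02$ and $\alpha=0.05$, as in the first illustration of [1]. The step target requires $\bar H\ge1182$, and (1) gives $\bar H\le2062$ for the new target. The SPRT discards a machine of mean $0.91$ almost surely. Algorithm 1 keeps it with probability at least $1-0.05^{1/8}>0.31$.

### B. The critical targets

For $\beta\ge0$, the target $r(\Delta)=\Delta^2/\log^\beta(e/\Delta)$ admits constant handicap exactly when $\beta>1$. Wald's bound (3) stays bounded for every such $\beta$. For $r(\Delta)\sim a\Delta^2$, the optimal testing time in the sense of (18) is
$$\sqrt{2/(\pi e)}\;a\sigma^2\log(1/\Delta).$$

For $\gamma<2$, the optimal coefficient of $a\sigma^2\Delta^{\gamma-2}$ is $\Gamma(2-\gamma)\kappa_\gamma$. Optimizing (3) over $p$ gives the coefficient $\frac12\gamma^\gamma(2-\gamma)^{2-\gamma}$, which is at most $2$. The two agree at $\gamma=1$, and their ratio tends to infinity as $\gamma\uparrow2$.

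## VII. Conclusions

Constant handicap does not require a slack. For nondecreasing targets bounded away from one, it requires exactly that the probability of keeping a safe machine be integrable against the inverse cube of its margin. We found the best constant in the underlying inequality, and the optimal first-order testing time for power laws that violate the condition. The optimal handicap of an individual target satisfying (17) is bracketed by Theorems 1 and 2, and its exact value remains open.
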